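\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}

\title{A Sharp 6 dB Bound on Public Discussion for the MIMO Wiretap Channel
with Unknown Noise Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Gaussian MIMO wiretap channel when the eavesdropper is only known
to be memoryless and no better than a given channel. Her observation may be
correlated in any way with the noise of the legitimate receiver. Under a power
constraint alone, the converse of Oggier and Hassibi implies that two-way
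public discussion is then useless. We determine how much it can be worth when
the input alphabet is restricted. It is never worth more than doubling the
channel matrix of the legitimate receiver, a gain of 6 dB. No factor below two
will do, even with two transmit antennas. The Sato-type bound of Oggier and
Hassibi can moreover be positive when no positive key rate is achievable. A
binary example of this disproves the conjecture that unique information is a
lower bound on the two-way secret key rate.
\end{abstract}

\section{Introduction}

The designer of a wireless link may be able to bound how well an eavesdropper
(Eve) hears the transmitter (Alice). It is much harder to certify that her
noise is independent of the noise at the legitimate receiver (Bob), since both
may pick up the same interference. Wiretap codes are indifferent to this
correlation, but interactive protocols are not.

Oggier and Hassibi \cite{OH} computed the secrecy capacity of the MIMO wiretap
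channel by evaluating $I(X;Y|Z)$ at the least favorable noise correlation.
This quantity also bounds interactive protocols. Their proof therefore shows
that, when the correlation is unknown, no amount of public discussion improves
on a wiretap code. We ask how far this conclusion extends when the input is
restricted, for instance to a constellation.

\subsection{Confidentiality when only the marginals are known}

Fix a main channel $P_{Y|X}$ and a nominal eavesdropper channel $P_{Z|X}$.
Logarithms are natural.

\begin{definition}\label{def:adm}
An {\em admissible eavesdropper} is a memoryless channel $P_{YW|X}$ whose
first marginal is $P_{Y|X}$, and whose second marginal $P_{W|X}$ is a
stochastically degraded version of $P_{Z|X}$. Eve observes $W$.
\end{definition}

In a {\em protocol}, Alice and Bob start with independent private randomness,
and Alice uses the channel $N$ times. Before and after each use they may
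exchange finitely many authenticated public messages from finite alphabets, on
which later inputs may depend. We write $F$ for the whole transcript. At the
end they output keys $S$ and $S'$ in a set $\Sc$ of size
$\lceil e^{NR}\rceil$.

\begin{definition}
A rate $R$ is {\em achievable} if a single sequence of protocols satisfies
\[
P_e=\Pr(S\neq S')\to0,\qquad
\sup_W\frac1N\left[\log|\Sc|-H(S|W^N,F)\right]\to0,
\]
the supremum being over admissible eavesdroppers. The {\em secrecy capacity
with discussion} $C_D$ is the supremum of the achievable rates.
\end{definition}

By the one-time pad, a key rate is also a confidential message rate. Two
classical bounds on $C_D$ are
\begin{eqnarray}
C_S&=&\sup_{(T,U)-X-(Y,Z)}\left[I(T;Y|U)-I(T;Z|U)\right],\label{eq:CS}\\
C_U&=&\inf_W\ \sup_{P_X}I(X;Y|W),\nonumber
\end{eqnarray}
where $T$ is finite-valued and $X$ obeys the input constraint. The first is
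the secrecy capacity without discussion \cite{Wyner,CK}, and the second is the
Sato-type bound. A wiretap code is secure against every admissible
eavesdropper, and $\sup I(X;Y|W)$ bounds the key rate against $W$
\cite{Maurer,AC}. Hence
\[
C_S\leq C_D\leq C_U.
\]

\subsection{Previous work}

For the Gaussian MIMO channel under a power constraint, $C_S=C_U$ was proved
by Oggier and Hassibi \cite{OH}, and independently by Khisti and Wornell
\cite{KW}. Liu and Shamai \cite{LS} obtained $C_S$ by channel enhancement. If
the noises are known to be independent, discussion does help, and the capacity
is known \cite{Maurer,AC,WBS}.

For a fixed input law, the minimum of $I(X;Y|Z)$ over all couplings of the two
channels is the {\em unique information} of Bertschinger et al.\ \cite{BROJA}.
Rauh et al.\ \cite{RBOJ} conjectured that it is a lower bound on the two-way
key rate of every finite source. This would make the Sato-type bound
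attainable by discussion at every coupling. For Gaussian sources, Sheelo et
al.\ \cite{SGP} showed that the unique information equals the one-way key
rate. We know of no earlier counterexample to the conjecture.

Unknown eavesdroppers have been studied for binary variables. Suppose that
Alice and Bob hold uniform signs with correlation $\alpha$, and that Eve
guesses Alice's sign with probability at most $(1+\beta)/2$. Holenstein and
Renner \cite{HR} showed that one-way key agreement is possible exactly when
$\beta<\alpha^2$. Holenstein \cite{Hol} solved the two-way problem when Eve's
advantage is measured conditionally on agreement. In the present terms, his
protocol works when $\beta<(3\alpha-1)/2$, which improves on one-way
communication only for $\alpha>1/2$.

We rely on two known techniques. The first is Maurer's repetition protocol
\cite{Maurer}, applied to randomized binary versions of the observations
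\cite{MW} and analyzed through a Chernoff-type comparison, as in Gohari et
al.\ \cite{GGK}. The second is the auxiliary receiver of Gohari and Anantharam
\cite{GA}. It implies that there is no key if Eve is less noisy than an
observer who makes Alice and Bob conditionally independent \cite{GGK}. Pauwels
et al.\ \cite{PGR} used this to prove that bound information exists.

Our contribution is to show that, with suitable choices, these techniques meet
at the same constant, and that the protocol works for all couplings at once.
This gives the largest possible value of discussion on a MIMO wiretap channel
with unknown correlation.

\subsection{The MIMO wiretap channel with a restricted input}

The nominal channels are
\[
Y=H_MX+V_M,\qquad Z=H_EX+V_E,
\]
where $H_M$ is $n_M\times n$ and $H_E$ is $n_E\times n$. We assume the
following.
\begin{itemize}
\item Both matrices are fixed and known, and may have any rank.
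\item $V_M$ and $V_E$ are each circularly symmetric complex Gaussian with
identity covariance.
\item The inputs lie in a closed set $\Xc\subseteq\mathbb{C}^n$ and satisfy
$\frac1N\sum_t\E|X_t|^2\leq P$. In the examples $\Xc$ is finite, and $P$ is
large enough to impose no restriction.
\end{itemize}
Definition \ref{def:adm} covers every Gaussian eavesdropper with Gram matrix
$H_E^*H_E$, with any noise correlation and any number of antennas, some of
which may hear only noise. It also covers non-Gaussian and input-dependent
couplings.

\begin{theor}\label{th:main}
\begin{enumerate}
\item For all $H_M$, $H_E$, $\Xc$ and $P$,
\[
C_D(H_M,H_E)\leq C_S(2H_M,H_E).
\]
\item Let $0<\kappa<2$ and $b>0$. There are $h>0$ and a finite set
$\Xc\subset\mathbb{C}^2$ of vectors with unit-modulus entries such that, for
$H_M=(0,h)$ and $H_E=(b,0)$,
\[
C_S(\kappa H_M,H_E)=0<C_D(H_M,H_E).
\]
\end{enumerate}
\end{theor}

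Thus the factor two is optimal at every SNR of the eavesdropper. At low SNR it
is also approached by ordinary constellations on almost every real channel
with a single-antenna eavesdropper.

\begin{theor}\label{th:pam}
Let $n\geq2$, $q\geq2$, $n_E=1$, and let each transmit antenna use $q$-PAM,
that is, $\Xc=\{1-q,3-q,\ldots,q-1\}^n$. There are constants $\kappa_{q,n}>1$,
tending to $2$ as $q^n\to\infty$, such that the following holds for
Lebesgue-almost every pair of real matrices $H_M,H_E$.
\begin{enumerate}
\item For $0<\kappa<\kappa_{q,n}$ and all small enough $b>0$, there is $a>0$
with
\[
C_S(\kappa aH_M,bH_E)=0<C_D(aH_M,bH_E).
\]
\item For every $b>0$ and all small enough $a>0$,
\[
C_D(aH_M,bH_E)=0<C_U(aH_M,bH_E).
\]
\end{enumerate}
\end{theor}

Each of the equalities $C_S=C_D=C_U$ implied by \cite{OH} therefore fails
already for BPSK on two antennas. The factor two also appears in the binary
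problem.

\begin{theor}\label{th:bin}
Let $X,Y\in\{\pm1\}$ with $\E[Y|X]=\alpha X$, $0<\alpha<1$. Let $Z$ equal $X$
with probability $\beta$, and be an erasure otherwise. Then
\begin{eqnarray*}
C_D>0&\mbox{if}&\beta<\frac{4\alpha^2}{1+3\alpha},\\
C_D=0&\mbox{if}&\beta\geq
\min\left\{\frac{4\alpha^2}{1-\alpha},\frac{8\alpha^2}{1+7\alpha}\right\}.
\end{eqnarray*}
Moreover, there is a source on alphabets of sizes $2$, $2$ and $5$ with
positive unique information and zero two-way key rate.
\end{theor}

Here $C_S$ vanishes at $\beta=\alpha^2$ and $C_U$ at $\beta=\alpha$. The
threshold for $C_D$ lies strictly between the two for every $\alpha$, and is
$4\alpha^2(1+O(\alpha))$ as $\alpha\to0$. The achievable range is strictly
larger than those of \cite{HR,Hol} for every $\alpha$.

Section \ref{sec:ach} gives the protocol and the examples. Section
\ref{sec:conv} proves the converse statements and completes the three proofs.

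\section{On the Achievability}\label{sec:ach}

We first give a condition for a positive key rate. It is obtained by making
both observations very noisy before the repetition protocol is run.

\begin{prop}\label{prop:crit}
Fix a law of $X$ on a finite input alphabet. Suppose that there are bounded
real functions $f=f(X)$, $g=g(Y)$ and $\delta>0$ such that every admissible
eavesdropper satisfies
\begin{equation}\label{eq:crit}
\E\left[\E[f+g\,|\,W]^2\right]\leq4\,\E[fg]-\delta.
\end{equation}
Then $C_D>0$.
\end{prop}
\begin{proof}
Alice sends i.i.d.\ inputs. Take $\lambda>0$ with
$|\lambda f|,|\lambda g|\leq1/2$. For each channel use, Alice draws a sign
$X'$ with mean $\lambda f(X)$, and Bob draws a sign $Y'$ with mean
$\lambda g(Y)$. Then
\[
\epsilon:=\Pr(X'\neq Y')=\tfrac12(1-\lambda^2\E[fg]).
\]
With $u=\E[f+g|W]$ and $v=\E[fg|W]$, we have
\[
p_\pm(W):=\Pr(X'=Y'=\pm1|W)=\tfrac14(1\pm\lambda u+\lambda^2v)
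\in\left[\tfrac1{16},\tfrac9{16}\right].
\]
Therefore
\begin{eqnarray*}
B:=2\,\E\sqrt{p_+p_-}&=&\tfrac12\E\sqrt{(1+\lambda^2v)^2-\lambda^2u^2}\\
&=&\epsilon+\tfrac{\lambda^2}4\left(4\E[fg]-\E u^2\right)+O(\lambda^4),
\end{eqnarray*}
where the implied constant depends only on the bounds on $f$ and $g$. Fix
$\lambda$ so small that $B\geq B_0:=\epsilon+\lambda^2\delta/8$ for all
admissible $W$.

On a group of $m$ uses, Alice draws a uniform sign $\sigma$ and publishes
$\mu_i=\sigma X_i'$, $i=1,\ldots,m$. Bob announces whether the products
$\mu_iY_i'$ are all equal. If they are, let $K=\sigma$ and let $K'$ be their
common value. Otherwise let $K=K'=0$. Since $\Pr(K\neq K')=\epsilon^m$, and $K$
is determined by $K'$ and the indicator of this event,
\[
H(K|K')\leq H_1:=\epsilon^m\left(1+m\log(1/\epsilon)\right).
\]

Let $O$ be Eve's view of the group. Given $W^m$, the probability that Alice
draws $\sigma$, publishes $\mu$, and Bob accepts is at least
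$\frac12\prod_ip_{\sigma\mu_i}(W_i)$. Put
$\ell_i=\frac12\log(p_+(W_i)/p_-(W_i))$, so that $|\ell_i|\leq\log3$. Any guess
of $K$ from $O$ errs with probability at least
\begin{eqnarray*}
\frac12\E\sum_\mu\min_\sigma\prod_ip_{\sigma\mu_i}(W_i)
&=&\frac12\E\left[\prod_i\sqrt{p_+(W_i)p_-(W_i)}
\sum_\mu e^{-|\sum_i\mu_i\ell_i|}\right]\\
&\geq&\tfrac12B_0^m\,3^{-\sqrt m}=:H_0.
\end{eqnarray*}
We used Jensen's inequality, and the fact that the average of
$|\sum_i\mu_i\ell_i|$ over $\mu\in\{\pm1\}^m$ is at most $\sqrt m\log3$.
Conditional entropy is at least the smallest guessing error, so
$H(K|O)\geq H_0$. As $B_0>\epsilon$, we can fix $m$ with $H_0>H_1$.

We finish by reconciliation and privacy amplification \cite{RW} over $L$
groups. Alice publishes a Slepian--Wolf index of $L(H_1+\zeta)$ nats, from
which Bob recovers $K^L$ with high probability. Both apply a publicly chosen
two-universal hash with $L(H_0-H_1-3\zeta)$ nats of output, where $\zeta>0$ is
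small. By the leftover hash lemma, the total variation distance from an ideal
key is at most a term exponentially small in $L$, plus a constant times
\[
\Pr\left(-\textstyle\sum_{j\leq L}\log P(K_j|O_j)<L(H_0-\zeta)\right).
\]
Since $K$ takes three values, the variance of $\log P(K|O)$ is bounded by an
absolute constant. By Chebyshev's inequality this probability tends to zero
uniformly in $W$. Nothing in the protocol depends on $W$, so
$C_D\geq(H_0-H_1)/m$.
\end{proof}

Condition (\ref{eq:crit}) can be checked from the marginals. For real random
variables $U,V$, let $\Lambda(U,V)$ be the supremum of $\E[UV]$ over all
couplings of their laws. Gluing couplings and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:lip}
|\Lambda(U,V)-\Lambda(U,V')|\leq\|U\|_2\|V-V'\|_2.
\end{equation}

\begin{cor}\label{cor:marg}
Let $f,g$ be bounded, and let $\hat f=\E[f(X)|Z]$ be nonzero. Then $C_D>0$
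whenever
\begin{equation}\label{eq:marg}
\|\hat f\|_2\|g\|_2+\Lambda(\hat f,g)<2\,\E[fg].
\end{equation}
\end{cor}
\begin{proof}
Rescale $g$ so that $\|g\|_2=\|\hat f\|_2$. Given an admissible $W$, draw $Z$
from its conditional law given $(X,W)$ in the degrading chain $X-Z-W$. Then
$\E[f|W]=\E[\hat f|W]$. By Jensen's inequality, the left side of
(\ref{eq:crit}) is at most
\[
\E(\hat f+g)^2\leq2\|\hat f\|_2\|g\|_2+2\Lambda(\hat f,g).
\]
This bound does not depend on $W$, and is less than $4\E[fg]$.
\end{proof}

We now describe the two Gaussian families. Bob's signal is real in both, so he
keeps $\sqrt2$ times the real part of his output. We write this again as
\[
Y=a\,\eta(X)+G_M.
\]
From here on $G_M$, $G_E$ and $G$ denote standard real Gaussians, the last two
being scalar. We write $\He_d$ for the monic Hermite polynomials, and set
\[
s_d=\He_d(G)/\sqrt{d!},\qquad\rho_d=\Lambda(s_d,G).
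\]

\medskip\noindent
{\bf The PSK family} ($b$ fixed, $d\to\infty$). Let
$\Xc=\{(\omega,\omega^d):\omega^{2d}=1\}$, $H_M=(0,a/\sqrt2)$ and $H_E=(b,0)$.
Eve hears the PSK symbol $\omega$, and Bob hears the sign $\eta=\omega^d$. Take
$X$ uniform, and set
\[
f=\eta,\qquad u=1,\qquad\gamma=\|\hat f\|_2,\qquad\rho=0.
\]

\medskip\noindent
{\bf The PAM family} ($H_M,H_E$ fixed, $b\to0$). In the setting of Theorem
\ref{th:pam}, put $\eta(x)=\sqrt2H_Mx$ and $\xi(x)=\sqrt2H_Ex$. Eve's channel
is equivalent to $Z=b\,\xi(X)+G_E$. By Lemma \ref{lem:gen} in the Appendix, for
almost every real pair $\xi$ is injective on $\Xc$, and the vector polynomial
$p$ of least degree with $\eta=p(\xi)$ on $\Xc$ has a degree $d=d(q,n)$
satisfying
\begin{equation}\label{eq:deg}
|\Xc|/2<d<|\Xc|.
\end{equation}
Let $c$ be the leading coefficient of $p$. Take $X$ uniform. Since
$1,\xi,\ldots,\xi^d$ are linearly independent on $\Xc$, there is an $f$ with
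$\E[f\xi^j]=0$ for $j<d$ and $\E[f\xi^d]=1/|c|$. Set
\[
u=c/|c|,\qquad\gamma=\frac{b^d}{\sqrt{d!}\,|c|},\qquad\rho=\rho_d.
\]

\medskip
In both families $f$ and $\eta$ stay bounded, and $\E[f\,u^T\eta]=1$. Lemma
\ref{lem:lim} in the Appendix shows that, in the stated limits,
\begin{equation}\label{eq:lim}
\gamma\to0,\qquad\|\hat f\|_2/\gamma\to1,\qquad
\Lambda(\hat f/\gamma,G)\to\rho.
\end{equation}
One may think of $\gamma$ as Eve's effective gain on Bob's signal. When $\rho$
is small, her information comes from rare outputs, and no coupling can align it
with Bob's Gaussian noise.

\begin{prop}\label{prop:pos}
In either family, fix $\tau>(1+\rho)/2$ and let $a=\tau\gamma$. Then eventually
$C_D>0$.
\end{prop}
\begin{proof}
Choose $\epsilon>0$ with $1+\rho+2\epsilon<2\tau(1-\epsilon)$. Let $\psi$ be the
identity function clipped at a level so high that
$\|\psi(G)-G\|_2\leq\epsilon$, and take $g=\psi(u^TY)$. Since $a\to0$, we have
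$\|g-\psi(u^TG_M)\|_2\to0$. By (\ref{eq:lip}) and (\ref{eq:lim}),
\[
\limsup\gamma^{-1}\left(\|\hat f\|_2\|g\|_2+\Lambda(\hat f,g)\right)
\leq1+\rho+2\epsilon.
\]
The function $s\mapsto\E\psi(s+G)$ vanishes at zero, has derivative
$\E[G\psi(G)]\geq1-\epsilon$ there, and has a bounded second derivative. Hence
$\E[fg]\geq\tau\gamma(1-\epsilon)-O(\gamma^2)$, and (\ref{eq:marg}) eventually
holds.
\end{proof}

\begin{prop}\label{prop:binpos}
In the setting of Theorem \ref{th:bin}, $C_D>0$ if
$\beta<4\alpha^2/(1+3\alpha)$.
\end{prop}
\begin{proof}
Take $X$ uniform, and put $\bar X=\E[X|W]$, $\bar Y=\E[Y|W]$. Admissibility
gives $\E|\bar X|\leq\beta$, so
$\E|\bar Y|\leq\beta+\E|X-Y|=\beta+1-\alpha$. Both variables lie in $[-1,1]$.
Thus, for $t>0$,
\[
\E(\bar X+t\bar Y)^2\leq\beta(1+t)^2+t^2(1-\alpha).
\]
For $t=2\alpha/(1+\alpha)$, the right side is less than $4t\alpha$ exactly when
$\beta<4\alpha^2/(1+3\alpha)$. Apply Proposition \ref{prop:crit} with $f=X$ and
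$g=tY$.
\end{proof}

\section{Proof of the Converse}\label{sec:conv}

We proceed in four steps. Subsection \ref{sec:double} proves the general upper
bound. Subsection \ref{sec:match} shows that the secrecy capacity of the two
families vanishes for gains up to nearly $\gamma$, so that the bound is sharp.
Subsection \ref{sec:sato} shows that $C_U$ stays positive in the PAM family.
Subsection \ref{sec:bin} treats the binary channel.

\subsection{Bound by the channel with doubled gain}\label{sec:double}

We use two standard facts, which underlie the bounds of \cite{GA,GGK}.

\begin{lemma}\label{lem:J}
If the main channel is realized as a memoryless cascade $X\to J\to Y$, then
every protocol satisfies $H(S|J^N,F)\leq\log2+P_e\log|\Sc|$.
\end{lemma}
\begin{proof}
The law of $(S,S',J^N,F)$ is unchanged if Alice generates each $J_t$ herself
and publishes it, and Bob generates $Y_t$ from $J_t$ privately. The parties
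then start with independent randomness and communicate only in public. Each
message is a function of its sender's randomness and of earlier messages. By
induction, their randomness stays independent given the transcript. Thus
$I(S;S'|J^N,F)=0$, so $H(S|J^N,F)\leq H(S|S')$, and Fano's inequality applies.
\end{proof}

The second fact is a telescoping identity \cite{CK}. For any sequences
$\tilde Y^N$, $Z^N$ and any variable $\Omega$, with
$U_t=(\Omega,\tilde Y^{t-1},Z_{t+1}^N)$,
\begin{equation}\label{eq:tel}
H(S|Z^N,\Omega)-H(S|\tilde Y^N,\Omega)
=\sum_{t=1}^N\left[I(S;\tilde Y_t|U_t)-I(S;Z_t|U_t)\right].
\end{equation}

\begin{prop}\label{prop:double}
$C_D(H_M,H_E)\leq C_S(2H_M,H_E)$.
\end{prop}
\begin{proof}
Take $V_E$ independent of $V_M$, and give Eve $n_M$ more antennas that hear
only Bob's noise:
\[
W=(Z,V_M).
\]
This eavesdropper is admissible, since in a single channel use $V_M$ is
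independent of $(X,Z)$. Let $V'$ be an independent copy of $V_M$, and define
\[
\tilde Y=2H_MX+V',\qquad
J=\tfrac12(\tilde Y+V_M)=H_MX+\tfrac12(V_M+V').
\]
Then $Y=J+\frac12(V_M-V')$. The Gaussian vectors $V_M+V'$ and $V_M-V'$ are
independent, so $X\to J\to Y$ is a cascade.

Let $R$ be achievable, and put $\Omega=(V_M^N,F)$. Since $(\tilde Y^N,\Omega)$
determines $(J^N,F)$, Lemma \ref{lem:J} gives $H(S|\tilde Y^N,\Omega)=o(N)$.
Secrecy against $W$ gives $H(S|Z^N,\Omega)\geq NR-o(N)$. By (\ref{eq:tel}),
\[
R\leq\frac1N\sum_{t=1}^N\left[I(S;\tilde Y_t|U_t)-I(S;Z_t|U_t)\right]+o(1).
\]
The run of the protocol depends only on $V_M^N$ and on the private randomness.
Hence $(V'_t,V_{E,t})$ is independent of $(S,U_t,X_t)$, and
$(S,U_t)-X_t-(\tilde Y_t,Z_t)$ is a Markov chain. Let $Q$ be an independent
uniform time index, and take $T=S$, $U=(Q,U_Q)$ and $X=X_Q$. This $X$ obeys
the input constraint, so by (\ref{eq:CS}) the average above is at most
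$C_S(2H_M,H_E)$.
\end{proof}

This proves part 1 of Theorem \ref{th:main}.

\subsection{The two bounds meet}\label{sec:match}

Consider a finite input alphabet. Let $\pi$ be an input law of full support,
and $\nu$ a signed measure of total mass zero. We write
$\nu(r)=\sum_x\nu(x)r(x)$. For a channel with output $Z$ and transition
densities $w_x$, put
\begin{equation}\label{eq:chi}
\chi_Z=\int\frac{(\sum_x\nu(x)w_x)^2}{\sum_x\pi(x)w_x}
=\sup_\phi\left\{2\nu(\E[\phi(Z)|X])-\E_\pi\phi(Z)^2\right\}.
\end{equation}
In particular, if $\E[\phi(Z)|X]=r(X)$, then
\begin{equation}\label{eq:cs}
\nu(r)^2\leq\chi_Z\max_x\E[\phi(Z)^2|X=x].
\end{equation}
The following criterion for the less noisy order is known \cite{vD,MP}.

\begin{lemma}\label{lem:ln}
If $\chi_Y\leq\chi_Z$ for all $\pi$ and $\nu$, then $I(T;Y|U)\leq I(T;Z|U)$
for every Markov chain $(T,U)-X-(Y,Z)$.
\end{lemma}
\begin{proof}
The function $\Delta(\pi)=I(X;Y)-I(X;Z)$ is continuous, and its second
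derivative in the direction $\nu$ is $\chi_Z-\chi_Y\geq0$. It is therefore
convex, and
$I(T;Y|U)-I(T;Z|U)=\E\Delta(P_{X|U})-\E\Delta(P_{X|TU})\leq0$.
\end{proof}

\begin{prop}\label{prop:zero}
In either family, fix $0<\tau<1$ and let $a=\tau\gamma$. Then eventually
$C_S=0$. In the PAM family we also have $C_S=0$ for every fixed $b>0$ and all
small enough $a$.
\end{prop}
\begin{proof}
All estimates below are uniform in $\pi$ and $\nu$. Relative to the standard
Gaussian law, Bob's density is
$L_x(y)=\exp(a\eta(x)^Ty-a^2|\eta(x)|^2/2)$. For $a\leq1$,
\[
|L_x(y)-1-a\eta(x)^Ty|\leq Ca^2e^{C|y|},\qquad L_x(y)\geq e^{-Ca(1+|y|)},
\]
where $C$ denotes constants depending only on $n_M$ and $\max|\eta|$. Since
$\nu(1)=0$, Minkowski's inequality gives
\begin{equation}\label{eq:bob}
\sqrt{\chi_Y}\leq a|\nu(\eta)|+Ca^2\|\nu\|_1.
\end{equation}

{\em PSK.} Bob's channel depends only on the sign $\eta$. Applying
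(\ref{eq:bob}) to the images of $\pi$ and $\nu$ on $\{\pm1\}$ gives
$\sqrt{\chi_Y}\leq a(1+Ca)|\nu(\eta)|$. A rotation of $Z$ by one step of the
constellation changes the sign of $\hat f$. Hence $\E[\hat f^2|X]$ is constant,
and $\E[\hat f|X]$ is a multiple of $\eta$. As
$\E[\eta\hat f]=\E\hat f^2=\gamma^2$, we get
\[
\E[\hat f|X]=\gamma^2\eta,\qquad\E[\hat f^2|X]=\gamma^2.
\]
Now (\ref{eq:cs}) gives $\gamma|\nu(\eta)|\leq\sqrt{\chi_Z}$. Thus
$\sqrt{\chi_Y}\leq\tau(1+o(1))\sqrt{\chi_Z}$, and Lemma \ref{lem:ln} applies.

{\em PAM.} We have $\E\,\He_j(s+G)=s^j$. A polynomial $r=\sum_jr_j\xi^j$
therefore has the unbiased estimator $\phi_r(Z)=\sum_jr_jb^{-j}\He_j(Z)$. Take
$r=v^Tp(\xi)$ with $|v|=1$. Given $X=x$, the variable $b^d\phi_r(Z)$ tends to
$(v^Tc)\He_d(G_E)$ in $L^2$ as $b\to0$, uniformly in $v$ and $x$. So
(\ref{eq:cs}) gives
\[
\gamma|\nu(\eta)|\leq(1+o(1))\sqrt{\chi_Z}.
\]
Next take for $r$ the Lagrange polynomials of the points of $\xi(\Xc)$, which
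have degree $|\Xc|-1$. This gives $\|\nu\|_1\leq M_b\sqrt{\chi_Z}$, where $M_b$
is finite for every $b>0$, and $M_b=O(b^{1-|\Xc|})$ as $b\to0$. By
(\ref{eq:bob}),
\[
\sqrt{\chi_Y}\leq\left(\tau+o(1)+O(b^{2d+1-|\Xc|})\right)\sqrt{\chi_Z}.
\]
By (\ref{eq:deg}) the factor is eventually less than one. For fixed $b$,
(\ref{eq:bob}) gives $\sqrt{\chi_Y}\leq CaM_b\sqrt{\chi_Z}$, which proves the
last claim.
\end{proof}

Given $0<\kappa<2/(1+\rho)$, choose $\tau$ with $(1+\rho)/2<\tau<1/\kappa$.
Propositions \ref{prop:pos} and \ref{prop:zero} show that eventually $C_D>0$ at
gain $\tau\gamma$, while $C_S=0$ at gain $\kappa\tau\gamma$. In the PSK family
$\rho=0$, and this is part 2 of Theorem \ref{th:main}. In the PAM family we
obtain part 1 of Theorem \ref{th:pam} with
\[
\kappa_{q,n}=\frac2{1+\rho_{d(q,n)}}.
\]
By (\ref{eq:deg}) and Lemma \ref{lem:rho} in the Appendix, this exceeds one and
tends to two.

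\subsection{The Sato-type bound is not attained}\label{sec:sato}

\begin{prop}\label{prop:sato}
In the PAM family, $C_U>0$ for all $a,b>0$.
\end{prop}
\begin{proof}
Since $d\geq2$, the function $\eta$ is not affine in $\xi$. So there are three
inputs and $0<\theta<1$ with
\[
\xi_2=\theta\xi_1+(1-\theta)\xi_3,\qquad
\eta_2\neq\theta\eta_1+(1-\theta)\eta_3.
\]
Let $w_i$ and $v_i$ be the corresponding densities of $Z$ and $Y$. Then
$w_2=k\,w_1^\theta w_3^{1-\theta}$ for a constant $k$. In contrast,
$v_2/(v_1^\theta v_3^{1-\theta})$ is the exponential of a nonconstant affine
function, so it exceeds $k$ at some point $y_0$. Put $r=v_3(y_0)/v_1(y_0)$ and
\[
(f_1,f_2,f_3)=\left(k\theta r^{1-\theta},\,-1,\,k(1-\theta)r^{-\theta}\right).
\]
The weighted arithmetic-geometric mean inequality gives $\sum_if_iw_i\geq0$
everywhere, while $\sum_if_iv_i(y_0)<0$.

Let $X$ be uniform on the three inputs, let $f(X)$ take the values $f_i$, and
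let $g(Y)$ be the indicator of $\sum_if_iv_i(Y)<0$. Then $\E[fg]=-\delta<0$.
For any admissible $W$ we have $\E[f|W]\geq0$, since $\E[f|Z]\geq0$. Thus $fg$
has nonnegative mean under $P_WP_{X|W}P_{Y|W}$. Pinsker's inequality yields
\[
I(X;Y|W)\geq\frac{\delta^2}{2\max_if_i^2},
\]
and the right side does not depend on $W$.
\end{proof}

For fixed $b$ and small $a$, Propositions \ref{prop:double} and \ref{prop:zero}
give $C_D=0$. This completes the proof of Theorem \ref{th:pam}.

\subsection{The binary channel}\label{sec:bin}

Independently of $X$, the channel picks one of four modes and reveals the mode
to Eve:
\[
\begin{array}{c|c|c|c}
\mbox{probability}&Y&\mbox{Eve also learns}&\mbox{weight }e\\ \hline
r_1&X&X,Y&e_1\\
r_2&-X&X,Y&e_2\\
r_3&\mbox{a fresh uniform sign}&Y&1/2\\
1-r_1-r_2-r_3&X&\mbox{nothing}&0
\end{array}
\]
The weights will be used below. This eavesdropper $W$ is admissible if
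$r_1+r_2\leq\beta$ and $2r_2+r_3=1-\alpha$.

For $\alpha\leq\theta\leq1$, let $J$ equal $X$, $-X$ or $0$ with probabilities
$(\theta+\alpha)/2$, $(\theta-\alpha)/2$ and $1-\theta$. Let $Y=J$ if
$J\neq0$, and let $Y$ be a fresh uniform sign otherwise. This realizes the main
channel as a cascade.

\begin{prop}\label{prop:binzero}
No positive key rate is achievable against $W$ if
\begin{equation}\label{eq:cert}
\begin{array}{rcccl}
r_1e_1^2+r_3/8&\leq&r_1e_1+r_3/4&=&(\theta+\alpha)/2,\\[2pt]
r_2e_2^2+r_3/8&\leq&r_2e_2+r_3/4&=&(\theta-\alpha)/2.
\end{array}
\end{equation}
\end{prop}
\begin{proof}
Regard $J$ and $W$ as outputs of two channels whose input is the pair $(X,Y)$.
For a function $\phi$ of $J$, the variable $\phi(0)+e(\phi(Y)-\phi(0))$ is a
function of $W$. By the equalities in (\ref{eq:cert}), it has the same
conditional mean given $(X,Y)$ as $\phi(J)$. By the inequalities, its
conditional second moment is no larger. Hence $\chi_J\leq\chi_W$ for all $\pi$
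and $\nu$, by (\ref{eq:chi}).

Given the whole run of a protocol, the pairs $(J_t,W_t)$ may be drawn
independently from the pairs $(X_t,Y_t)$. Apply (\ref{eq:tel}) to $J^N$ and
$W^N$ with $\Omega=F$. Each term is nonpositive by Lemma \ref{lem:ln}. Thus
$H(S|W^N,F)\leq H(S|J^N,F)$, which is $o(N)$ by Lemma \ref{lem:J}.
\end{proof}

Substitution verifies the following two solutions of (\ref{eq:cert}).
\begin{enumerate}
\item For $0<\alpha<1$ and $\beta_0=8\alpha^2/(1+7\alpha)<\alpha$, take
\[
r_1=\beta_0,\quad r_2=0,\quad r_3=1-\alpha,\quad
e_1=\frac\alpha{\beta_0},\quad\theta=\frac{1+\alpha}2.
\]
\item For $0<\alpha\leq1/3$ and $\beta_0=4\alpha^2/(1-\alpha)$, take
\[
r_1=r_2=\frac{\beta_0}2,\quad r_3=1-\alpha-\beta_0,\quad
e_{1,2}=\frac12\pm\frac\alpha{\beta_0},\quad\theta=\frac{1-\alpha}2.
\]
\end{enumerate}
Each gives $C_D=0$ for $\beta\geq\beta_0$. The second value of $\beta_0$ is the
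smaller one only when $\alpha<1/9$. Together with Proposition
\ref{prop:binpos}, this proves the two bounds of Theorem \ref{th:bin}.

Finally, take the first solution with $\alpha=1/2$, $\beta_0=4/9$ and $X$
uniform. Then $W$ takes five values. The source $(X,Y,W)$ has zero two-way key
rate, since a protocol for the source is a protocol for the channel with
i.i.d.\ inputs. Now consider any coupling with the same $(X,Y)$ and $(X,W)$
marginals. Under it $\E[XY]=1/2$, while the mean of $XY$ under
$P_WP_{X|W}P_{Y|W}$ is at most $\E|\E[X|W]|=4/9$. By Pinsker's inequality, the
unique information is at least $\frac12(\frac12-\frac49)^2>0$. This completes
the proof of Theorem \ref{th:bin}, and disproves the conjecture of \cite{RBOJ}.

\section{Conclusion}

When only the marginals of a memoryless MIMO wiretap channel are known, public
discussion is worth nothing under a power constraint alone, and at most 6 dB
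when the input alphabet is restricted. The constant cannot be lowered. With a
finite constellation, the Sato-type bound may fail even to decide whether
secret communication is possible.

The sharpness concerns the gain at which secrecy becomes possible. In our
examples Bob's SNR is low and the key rates are small. We have not determined
$C_D$ itself, nor the exact binary threshold at a fixed $\alpha$; for
$\alpha=1/2$ it lies between $2/5$ and $4/9$.

\section*{Appendix}

For every random variable $U$ and every $L>0$, splitting $G$ at level $L$ gives
\begin{equation}\label{eq:sparse}
0\leq\Lambda(U,G)\leq L\|U\|_1+\|U\|_2\,\|G\,{\bf 1}_{|G|>L}\|_2.
\end{equation}
So $\Lambda(U,G)\to0$ whenever $\|U\|_2$ stays bounded and $\|U\|_1\to0$.

\begin{lemma}\label{lem:rho}
We have $\rho_d<1$ for $d\geq2$, and $\rho_d\to0$ as $d\to\infty$.
\end{lemma}
\begin{proof}
The quantity $2(1-\rho_d)$ is the squared quadratic Wasserstein distance
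between the laws of $s_d$ and $G$. For $d\geq2$ these laws differ, because
$\Pr(|s_d|>t)\geq\exp(-C_dt^{2/d})$ for large $t$.

Differentiating $e^{-z^2/2}=\E e^{izG}$ a total of $d$ times gives
$|\He_d(z)|\leq e^{z^2/2}\,\E|G|^d$. By Stirling's formula,
$\E|G|^d/\sqrt{d!}=O(d^{-1/4})$. So $s_d\to0$ pointwise. As $\|s_d\|_2=1$,
uniform integrability gives $\|s_d\|_1\to0$, and (\ref{eq:sparse}) applies.
\end{proof}

\begin{lemma}\label{lem:gen}
In the setting of Theorem \ref{th:pam} there is an integer $d=d(q,n)$, with
$q^n-q+1\leq d<q^n$, such that for almost every real pair $H_M,H_E$ the map
$\xi$ is injective on $\Xc$ and $p$ has degree $d$. In particular
(\ref{eq:deg}) holds.
\end{lemma}
\begin{proof}
Injectivity fails only on finitely many hyperplanes. By Lagrange's formula, the
coefficients of each component of $p$ are rational functions of $H_E$ and of
the corresponding row of $H_M$. Let $d<q^n$ be the largest index whose
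coefficient is not identically zero. That coefficient is then nonzero almost
everywhere.

To bound $d$, take $H_E=(q^{n-1},\ldots,q,1)$ and the row $(1,0,\ldots,0)$.
When the points are ordered by $\xi$, the coordinate $x_1$ is constant on each
of $q$ consecutive blocks of $q^{n-1}$ points. The interpolating polynomial is
nonconstant, and by Rolle's theorem its derivative has at least $q^n-q$ zeros.
Hence $d\geq q^n-q+1>q^n/2$.
\end{proof}

\begin{lemma}\label{lem:lim}
Both families satisfy (\ref{eq:lim}).
\end{lemma}
\begin{proof}
{\em PAM.} By Bayes' rule,
\[
\hat f(z)=\frac{\E[f\,e^{b\xi z-b^2\xi^2/2}]}{\E[e^{b\xi z-b^2\xi^2/2}]},
\qquad\mbox{and}\qquad
e^{sz-s^2/2}=\sum_{j\geq0}\frac{s^j}{j!}\He_j(z).
\]
By Taylor's theorem and the choice of $f$, the numerator is
$\gamma\He_d(z)/\sqrt{d!}+O(b^{d+1}e^{C|z|})$ for $b\leq1$. The denominator is
at least $e^{-C(1+|z|)}$, and tends to one locally uniformly. Evaluating at
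$Z=b\xi(X)+G_E$, dominated convergence gives
$\hat f/\gamma\to\He_d(G_E)/\sqrt{d!}$ in $L^2$. Now use (\ref{eq:lip}).

{\em PSK.} Circular symmetry gives $\E[Z^d|\omega]=b^d\omega^d$, so
$\E[\hat fZ^d]=b^d$. Since $\E|V_E|^{2d}=d!$, the inequalities of
Cauchy--Schwarz and Minkowski give
\[
\gamma\geq\frac{b^d}{(b+(d!)^{1/(2d)})^d}=\frac{b^d}{\sqrt{d!}}\,e^{-o(d)}.
\]
On the other hand,
\[
\|\hat f\|_1=e^{-b^2}\,\E_{V_E}
\left|\E_\omega\left[\omega^de^{b\bar\omega V_E}e^{b\omega\bar V_E}\right]\right|.
\]
Expand the two exponentials, with indices $j$ and $k$. A term survives the
average over $\omega$ only if $j-k\equiv d\pmod{2d}$, which forces
$\max(j,k)\geq d$. The inner modulus is thus at most
$2(b|V_E|)^de^{2b|V_E|}/d!$. Using $2b|V_E|\leq|V_E|^2/4+4b^2$ and Stirling's
formula,
\[
\|\hat f\|_1\leq2e^{3b^2}\frac{b^d}{d!}\left(\frac43\right)^{d/2+1}
\Gamma\left(\frac d2+1\right)
=\frac{b^d}{\sqrt{d!}}\left(\frac23\right)^{d/2}e^{o(d)}.
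\]
Hence $\|\hat f/\gamma\|_1\to0$, and (\ref{eq:sparse}) applies. Finally
$|\hat f|\leq1$, so $\gamma^2\leq\|\hat f\|_1\to0$.
\end{proof}

\end{document}
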